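# Strong Convergence and Its Failure for the Forward-Reflected-Backward Algorithm with Linear Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive forward-reflected-backward algorithm (Denisov, Semenov, 2021) converges weakly in every 2-uniformly convex and uniformly smooth Banach space with a sequentially weakly continuous duality mapping. We ask in which of these spaces it converges in norm for all unconstrained problems with a bounded linear monotone operator. We prove that this happens exactly in Hilbert spaces and in finite-dimensional spaces. In every other space of the class, there is a compact linear monotone operator for which the distance from the iterates to the solution set tends to a limit arbitrarily close to its initial value. We also show that in $L_p[0,1]$, $1<p<2$, which lies outside this class, the iterates can fail to converge weakly for a compact skew-symmetric linear operator.

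**Keywords**

Variational inequality, linear monotone operator, forward-reflected-backward algorithm, duality mapping, strong convergence, characterization of Hilbert spaces

## 1. Introduction

Equilibrium models, unilateral boundary value problems and saddle point problems all lead to variational inequalities [1, 2]. In a real Banach space $E$ the problem is to

$$\text{find } x\in M:\ \langle Ax,y-x\rangle\ge 0\quad\forall y\in M,$$

where $M$ is closed and convex and $A:E\to E^*$ is monotone and Lipschitz continuous. In Hilbert space it can be solved by the methods of Korpelevich [3] and Popov [4], or by the forward-reflected-backward algorithm of Malitsky and Tam [5],

$$x_{n+1}=P_M\big(x_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big).$$

Denisov and Semenov [6] gave this algorithm an adaptive step and transferred it to 2-uniformly convex and uniformly smooth spaces, using the duality mapping $J$ and Alber's projection [7]. They proved weak convergence when $J$ is sequentially weakly continuous.

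Convergence in norm is known under strong monotonicity [5, 8, 9] and for modified schemes [10]. For related methods in Hilbert space there are examples of merely weak convergence [11–13], but they involve a nonlinear operator or a nonlinear constraint. Linear problems behave better. In Hilbert space the proximal point method converges strongly for them [14]. The Landweber method for linear equations keeps its strong convergence in smooth uniformly convex spaces [15].

It is therefore natural to ask whether the algorithm of [6] converges in norm when $A$ is linear and $M=E$. We know of no earlier treatment of this question. In this paper we answer it for all spaces considered in [6]: the property holds if and only if $E$ is Hilbert or finite-dimensional (Theorem 1). In particular, it is lost when the Hilbert norm is made non-Euclidean on a single two-dimensional summand. In $L_p[0,1]$, $1<p<2$, even weak convergence can fail for a compact skew-symmetric operator (Theorem 2).

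The examples rest on the following observation. In a plane that $A$ rotates with speed $\omega$, one step loses a fraction of order $\omega^2$ of the squared norm. A nonlinear $J$ couples different planes. We use this coupling to move the iterates into ever slower planes before a noticeable loss occurs.

Several ingredients come from other fields. The chain of resonant triples is a version of the Fibonacci chain of Vladimirova, Shavit and Falkovich [16]. Passing energy through successive groups of modes was suggested by [17], and timing the passages with auxiliary modes by [18]. Smoothing a nonlinearity with an oscillating signal is the dither technique of control theory [19].

## 2. Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space, and $\|\cdot\|$ denotes the norm of both $E$ and $E^*$. We call $E$ a Hilbert space if its given norm satisfies the parallelogram law. The normalized duality mapping $J:E\to E^*$ is a bijection, and $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $E^*$.

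For some $\mu\ge1$, Alber's functional $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$ satisfies $\phi(x,y)\ge\mu^{-1}\|x-y\|^2$ [6, Lemma 2]. Since $\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle$, we get

$$\|x-y\|^2\le\mu\langle Jx-Jy,x-y\rangle. \tag{1}$$

In particular, $J^{-1}$ is Lipschitz continuous.

If $E=L_p$, $1<p<2$, and $q=p/(p-1)$, then $E^*$ has modulus of convexity of power type $q$. Hence [7, 20], on every bounded set,

$$\phi(x,y)\ge c\|Jx-Jy\|^q\quad\text{for some } c>0. \tag{2}$$

Below, $H=\bigoplus_{k\ge K}H_k$ is a real Hilbert space with finite-dimensional blocks, norm $|\cdot|$ and inner product $(\cdot,\cdot)$. We identify $\mathbb C$ with $\mathbb R^2$. The first lemma uses the asymptotic additivity of the squared norm studied by Kalton and Werner [21].

**Lemma 1.** Let $\dim E=\infty$, let $J$ be sequentially weakly continuous, and let $Z\subset E^*$ be a finite-dimensional subspace. There is a bounded linear map $U:H\to E^*$ such that, for all $k\ge K$, $z\in Z_k:=Z+U(H_{<k})$ and $Y\in H_{\ge k}$,

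$$\big|\,\|z+UY\|^2-\|z\|^2-|Y|^2\big|\le e^{-k}\big(\|z\|^2+|Y|^2\big). \tag{3}$$

If also $\|z\|,|Y|\le10$ and $x=J^{-1}(z+UY)$, then $(U^*x)_{\ge k}=Y+O(e^{-k/2})$, and $x-J^{-1}z$ has norm $O(e^{-k/2})$ as a functional on $Z_k$. The constants depend only on $\mu$.

**Proof.** By reflexivity and injectivity of $J$, the mapping $J^{-1}$ is also sequentially weakly continuous. Let $(f_n)$ be a normalized weakly null sequence in $E^*$. Then

$$\|z+tf_n\|^2-t^2=2\int_0^1\langle z,J^{-1}(sz+tf_n)\rangle\,ds\to\|z\|^2,$$

uniformly on compact sets of pairs $(z,t)$. Choose the images of the basis vectors of $H$ successively among the $f_n$, with relative errors decreasing fast enough. Multiplying the resulting estimates gives (3).

The function of $(z,Y)$ inside the absolute value in (3) has a Lipschitz derivative and is $O(e^{-k})$ on bounded sets. By Taylor's formula its derivative is $O(e^{-k/2})$ there. ■

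**Lemma 2.** Let $G$ be a standard Gaussian vector, $e$ a unit vector, and $P$ a harmonic homogeneous polynomial of degree $d$. Then

$$\mathbb E[P(G)\mid(e,G)=t]=P(e)\,\mathrm{He}_d(t),$$

where $\mathrm{He}_d$ is the monic Hermite polynomial.

**Proof.** By the mean value property, $\mathbb E[P(G)e^{s(e,G)-s^2/2}]=\mathbb EP(G+se)=s^dP(e)$. The variable $P(e)\mathrm{He}_d((e,G))$ has the same transform. ■

## 3. Algorithm

Let $A:E\to E^*$ be bounded, linear and monotone, and let $M=E$. The solution set is $S=\ker A$, and the algorithm of [6] takes the following form.

**Algorithm 1.** Take $x_0,x_1\in E$, $\tau\in(0,\frac1{2\mu})$ and $\lambda_0,\lambda_1>0$. For $n\ge1$ put

$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big),$$

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \tau\frac{\|x_{n+1}-x_n\|}{\|Ax_{n+1}-Ax_n\|}\Big\},$$

where a fraction with zero denominator is read as $+\infty$.

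We omit the stopping test, since the sequence is constant once it is met. By [6, Theorem 1 and its proof], $\lim\lambda_n>0$ and $\sum\phi(x_{n+1},x_n)<\infty$. If $J$ is sequentially weakly continuous, then $(x_n)$ converges weakly to a point of $S$.

**Remark 1.** If $x_0=x_1$ and $\lambda_1\|A\|\le\tau$, then $\lambda_0$ plays no role and $\lambda_n=\lambda_1$ for all $n\ge1$. After rescaling $A$, it suffices to construct examples with arbitrarily small $\|A\|$ for the recursion

$$Jx_{n+1}=Jx_n-A(2x_n-x_{n-1}),\qquad x_0=x_1. \tag{4}$$

Our examples have the form $A=TBT^*$, where $T:H\to E^*$ is an isomorphic embedding. The operator $B$ multiplies each complex coordinate of $H$ by a nonzero number with nonnegative real part, and these numbers tend to zero. Thus $A$ is compact and monotone, and $S=\ker T^*$.

We start from $x_1=J^{-1}TY_1$. Then $Jx_n=TY_n$ for some $Y_n\in H$. For $z\in S$ we have $\langle Jx_n,x_n-z\rangle=\|x_n\|^2$, so

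$$\operatorname{dist}(x_n,S)=\|x_n\|=\|TY_n\|. \tag{5}$$

Put $X_n=T^*x_n$ and $W_n=Y_n+BX_{n-1}$. Then (4) reads $W_{n+1}=W_n-BX_n$.

To pass to continuous time, assign to the steps $n=1,2,\dots$ consecutive intervals of lengths $d_n\in[\frac12,2]$, starting at $t=0$. On the $n$th interval let $x,X,Y,d$ equal $x_n,X_n,Y_n,d_n$, and let $W$ run linearly from $W_n$ to $W_{n+1}$. Then

$$W'=-BX/d. \tag{6}$$

If $(X_n)$ is bounded, then on any group of complex coordinates $|W-Y|$ is at most a constant times the norm of $B$ on that group.

From now on $K$ is large. The constants $C$ and those in $O(\cdot)$ do not depend on $K$, on indices, on time, or on the parameter $\sigma$ introduced below. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in the same sense.

## 4. Main lemmas

The first lemma is the main inequality of [6] for the solution $0$, with the monotonicity term retained.

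**Lemma 3.** If $\|A\|\le\frac1{4\mu}$ and (4) holds, then $\|x_n\|$ converges and

$$(1-\|A\|)\|x_{n+1}\|^2+\sum_{i=1}^n\Big(2\langle Ax_{i+1},x_{i+1}\rangle+\tfrac12\phi(x_{i+1},x_i)\Big)\le\|x_1\|^2.$$

**Proof.** Let $D_i=A(x_i-x_{i-1})$ and

$$a_i=\|x_i\|^2-2\langle D_i,x_i\rangle+\|A\|\,\|x_i-x_{i-1}\|^2\ \ge\ (1-\|A\|)\|x_i\|^2.$$

Substitute $Jx_{i+1}-Jx_i=-Ax_{i+1}+D_{i+1}-D_i$ into the identity

$$\|x_{i+1}\|^2=\|x_i\|^2-\phi(x_{i+1},x_i)+2\langle Jx_{i+1}-Jx_i,x_{i+1}\rangle.$$

Since $2|\langle D_i,x_{i+1}-x_i\rangle|\le\|A\|(\|x_i-x_{i-1}\|^2+\|x_{i+1}-x_i\|^2)$, we obtain

$$a_{i+1}\le a_i-(1-2\mu\|A\|)\phi(x_{i+1},x_i)-2\langle Ax_{i+1},x_{i+1}\rangle.$$

Summation gives the inequality. Also, $(a_i)$ converges and $a_i-\|x_i\|^2\to0$. ■

Let $r=(\sqrt5-1)/2$, so that $r+r^2=1$. Let $F_\alpha$ be the flow on $\mathbb C^3$ of the vector field

$$V(a,b,c)=(-bc,\ ra\bar c,\ r^2a\bar b).$$

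It preserves the norm and commutes with the rotations $(a,b,c)\mapsto(e^{i(s+t)}a,e^{is}b,e^{it}c)$. For $a,b>0$, direct substitution shows that

$$F_\alpha(a,b,0)=\Big(a\cos\vartheta,\ \sqrt{b^2+ra^2\sin^2\vartheta},\ ra\sin\vartheta\Big), \tag{7}$$

where $d\vartheta/d\alpha=r\sqrt{b^2+ra^2\sin^2\vartheta}$ and $\vartheta(0)=0$.

Put $e_*=(1,r^2)/(1+r^2)$. For $(a^2,b^2)=e_*$ define $\alpha_*$ by $\vartheta(\alpha_*)=\pi/2$. Then $\vartheta(2\alpha_*)=\pi$ and $F_{\alpha_*}(a,b,0)=(0,a,b)$. The next lemma tunes infinitely many such shifts at once.

**Lemma 4.** Fix $C_0$ and let $K$ be sufficiently large. Let $\Sigma=\prod_{k\ge K}[\frac12,\frac32]$ with the product topology. Let $a_k,b_k,c_k:\Sigma\to\mathbb C$ be continuous, and put $e_k=(|a_k|^2,|b_k|^2)$. Assume that for every $\sigma\in\Sigma$:

- $|e_K-e_*|_1\le C_0/K$;
- whenever $|e_k-e_*|_1\le K^{-1/2}$, there is $\alpha$ with $|\alpha-\sigma_k\alpha_*|\le\alpha_*/4$ and
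$$|(c_k,a_{k+1},b_{k+1})-F_\alpha(a_k,b_k,0)|\le C_0k^{-2}.$$

Then for some $\sigma\in\Sigma$ we have $|e_k-e_*|_1\le K^{-1/2}$ for all $k\ge K$.

**Proof.** Let $f_k=\operatorname{Re}(c_k\bar a_{k+1}\bar b_{k+1})$. Replacing each $\sigma_k$ by the point of $[\frac12,\frac32]$ nearest to $\sigma_k+f_k(\sigma)$ defines a continuous self-map of $\Sigma$. By the Schauder–Tychonoff theorem it has a fixed point $\sigma$. At this point $f_k\le0$ if $\sigma_k=\frac12$, $f_k\ge0$ if $\sigma_k=\frac32$, and $f_k=0$ otherwise.

Suppose the conclusion holds up to the index $k$. By (7),

$$f_k=r|a_k|^2\sqrt{|b_k|^2+r|a_k|^2\sin^2\vartheta}\ \sin\vartheta\cos\vartheta+O(k^{-2}).$$

The angle $\vartheta$ depends continuously on $\alpha$ and $e_k$. So for large $K$ there is an absolute $c>0$ such that $\sin\vartheta\ge c$, with $\cos\vartheta\ge c$ if $\sigma_k=\frac12$ and $\cos\vartheta\le-c$ if $\sigma_k=\frac32$. This excludes both endpoints. Hence $f_k=0$ and $\cos\vartheta=O(k^{-2})$, which gives

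$$e_{k+1}=\begin{pmatrix}r&1\\ r^2&0\end{pmatrix}e_k+O(k^{-2}).$$

The matrix fixes $e_*$ and has $\ell_1$-norm one. The same relation holds for all earlier indices. Therefore $|e_{k+1}-e_*|_1\le C_0/K+C\sum_{j\ge K}j^{-2}\le K^{-1/2}$. ■

## 5. Strong convergence

**Theorem 1.** Let $E$ be 2-uniformly convex and uniformly smooth, with $J$ sequentially weakly continuous.

(a) If $E$ is Hilbert or finite-dimensional, then for every bounded linear monotone $A$, every sequence generated by Algorithm 1 converges in norm to a point of $S$.

(b) Otherwise, for all admissible $\tau,\lambda_0,\lambda_1$ and every $\varepsilon\in(0,1)$, there are a compact linear monotone operator $A$ and points $x_0=x_1$ such that

$$\lim_{n\to\infty}\operatorname{dist}(x_n,S)\ge(1-\varepsilon)\operatorname{dist}(x_1,S)>0. \tag{8}$$

**Proof of (a).** In finite dimension weak and strong convergence coincide. Let $E$ be Hilbert, and put

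$$w_n=x_n+\lambda_{n-1}Ax_{n-1},\qquad f_n=\lambda_{n-1}A(x_n-x_{n-1}),\qquad R_n=(I+\lambda_{n-1}A)^{-1}.$$

Then $\sum\|f_n\|^2<\infty$, $x_n=w_{n+1}+f_n$, and $w_{n+1}=w_n-\lambda_{n-1}Ax_n$. Hence $w_{n+1}=R_nw_n-(I-R_n)f_n$.

Since $R_n^*$ is firmly nonexpansive, duality gives $\|R_nu-(I-R_n)f\|^2\le\|u\|^2+\|f\|^2$. Consequently,

$$\|w_{n+1}-R_n\cdots R_mw_m\|^2\le\sum_{i\ge m}\|f_i\|^2.$$

The contractions $R_n\cdots R_m$ converge strongly as $n\to\infty$. Indeed, they fix $\ker A=(\operatorname{ran}A)^\perp$ and commute with $A$, while $AR_n\cdots R_mu\to0$ for each $u$ by firm nonexpansiveness. Thus $(w_n)$ is a Cauchy sequence, and so is $(x_n)$. ■

**Proof of (b).** We use the scheme of Section 3 with $d_n=1$. Each block of $H$ consists of a main coordinate $y_k$ and an auxiliary part $u_k$. During a time interval $I_k$, the part $u_k$ produces a signal that makes $y_k,y_{k+1},y_{k+2}$ follow the flow $F$ in rotating coordinates. The exponents below are not optimized.

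*Step 1. The embedding.* There are $v,v'\in E^*$ for which $f(\xi)=\frac12\|v'+\xi v\|^2$ is not a polynomial of degree at most two. Otherwise we would always have $f(1)+f(-1)-2f(0)=\|v\|^2$, which is the parallelogram law.

Hence there is a smooth compactly supported probability density $\rho$ with $m:=-\frac12\int f\rho'''\ne0$. Replacing $v'$ by $-v'$ and reflecting $\rho$ if necessary, we assume $m>0$. Put

$$Z=\operatorname{span}\{v,v'\},\qquad \eta_k=k^{-200},\qquad R_k=k^{-197},\qquad H_k=\mathbb C\oplus(\mathbb C^2)^{k^{80}+1}.$$

Define $L:H\to Z$ on the block $H_k$ by

$$L(y_k,u_k)=\eta_k(\operatorname{Re}y_k)v+kR_k\sum_{l=0}^{k^{80}}\big((\operatorname{Re}u_{k,l}^1)v+(\operatorname{Re}u_{k,l}^2)v'\big).$$

Its norm is $O(k^{-156})$ on $H_k$ and $O(k^{-155})$ on $H_{\ge k}$. Take $U$ from Lemma 1 and set $T=U+L$. Then $\|TY\|=(1+o(1))|Y|$.

For $w\in Z$, let $\hat w$ be the element of least norm in $w+\operatorname{ran}T$, so that $T^*J^{-1}\hat w=0$. The derivative of $h(w)=\frac12\|\hat w\|^2$ in the direction $v$ is

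$$\psi(w)=\langle v,J^{-1}\hat w\rangle.$$

By (1), $\psi$ is Lipschitz uniformly in $K$. Also, $\psi(cw)=c\psi(w)$ for all real $c$. Moving the shift $s$ onto $\rho$ gives

$$\int\psi\big(v'+(\xi+s)v\big)\rho(\xi)\,d\xi=m_0+m_1s+m_2s^2+O(|s|^3),\qquad|s|\le1, \tag{9}$$

with bounded coefficients. By (3), $h(w)=(\frac12+o(1))\|w\|^2$. Hence $m_2=-\frac12\int h(v'+\xi v)\rho'''(\xi)\,d\xi=m+o(1)$.

*Step 2. The operator and the initial point.* Define

$$\Delta_k=\frac{4\alpha_*}{m}k^{403}r^{-k},\qquad \gamma_k=\frac1{k^2\Delta_k},\qquad \nu_k=r^k(1+k^{-381}),\qquad \omega_k=\frac{\nu_k}{1+m_1\eta_k^2/2}.$$

The operator $B$ multiplies $y_k$ by $\gamma_k-i\omega_k$ and $u_{k,l}$ by $(1-2\pi il/k)/\Delta_k$. Thus $\|A\|=o(1)$.

Let $t_K=0$, $t_{k+1}=t_k+\Delta_k$ and $I_k=[t_k,t_{k+1}]$. Then $t_{k+1}<3\Delta_k$. We write $\operatorname{av}_k$ for the mean over $I_k$. Put $\delta_k=\nu_k-\nu_{k+1}-\nu_{k+2}$. Direct calculation gives

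$$r^k\eta_kR_k\Delta_k\asymp k^6,\qquad \delta_k\Delta_k\asymp k^{21},\qquad|\delta_i-\delta_k|\ge\delta_k/4\quad(i\ne k). \tag{10}$$

Choose an integer $n_k$ such that $P_k=2\pi r^{-n_k}$ lies in $(r\Delta_kk^{-60},\Delta_kk^{-60}]$. Divide $I_k$ into *cells* of length $k^{16}P_k$ and a shorter remainder. Divide each cell into intervals of length $P_k$, indexed by $(l,l')\in\{1,\dots,k^8\}^2$. On the interval $(l,l')$ put

$$\kappa_k(t)=\varsigma_{l'}R_k(v'+\xi_lv).$$

Here $\xi_l$ is the $l/k^8$-quantile of $\rho$. The signs $\varsigma_{l'}=\pm1$ are chosen, for each cell, to have mean $-\sin\delta_kt+O(k^{-8})$ for all $t$ in that cell. This is possible because $\delta_kt$ varies by $O(k^{-23})$ on a cell. Outside the cells put $\kappa_k=0$.

Extend $e^{t/\Delta_k}\kappa_k(t)$ from $[0,k\Delta_k)$ periodically. Let $\tilde\kappa_k$ be $e^{-t/\Delta_k}$ times its Fejér mean of degree $k^{80}$. By Parseval's identity,

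$$\tilde\kappa_k(t)=Le^{-tB}\tilde u_k\quad\text{for some } \tilde u_k \text{ with }|\tilde u_k|=O(1/k).$$

The Fejér kernel has mass $O(k^{-79}\Delta_k/a)$ outside $[-a,a]$, and $\kappa_k$ has $O(k^{60})$ jumps. Taking $a=\Delta_kk^{-70}$, and then $a=t_k/2$, we obtain

$$\int_0^\infty\|\tilde\kappa_k-\kappa_k\|\,dt\le CR_k\Delta_kk^{-9},\qquad \sup_{0\le t\le t_k/2}\|\tilde\kappa_k(t)\|\le CR_kk^{-79}\quad(\text{the latter for }k>K). \tag{11}$$

For $\sigma\in\Sigma$ define $Y_1$ by $(y_K^2,y_{K+1}^2)=e_*$, $y_k=0$ for $k>K+1$, and $u_k=\tilde u_k/\sigma_k$. Then $Y_1$ depends continuously on $\sigma$, and $|Y_1|=1+o(1)$. By Lemma 3, $|X|,|Y|\le2$ at all times.

*Step 3. Equations for the coordinates.* Put $g(t)=\langle v,x(t)\rangle$. By Lemma 1, the component $X^j$ of $X$ in $H_j$ is

$$X^j=\big(y_j+\eta_jg+O(e^{-j/2}),\ \ u_j+O(j^{-156})\big). \tag{12}$$

Write the $y_j$-coordinate of $W$ as $e^{i\nu_jt}z_j(t)$. It differs from $y_j$ by $O(r^j)$. From (6) and (12),

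$$z_j'=i\omega_j\eta_j\big(e^{-i\nu_jt}g-\tfrac12m_1\eta_jz_j\big)+O(\gamma_j). \tag{13}$$

On the $u_j$-coordinates, $\|B\|=O(j^{79}/\Delta_j)$ and $\|e^{-tB}\|=e^{-t/\Delta_j}$. Duhamel's formula therefore gives $u_j(t)=e^{-tB}u_j(0)+O(j^{-77})$. Hence, for all $t$,

$$Lu_j(t)=\tilde\kappa_j(t)/\sigma_j+O(R_jj^{-36}).$$

Fix $k$ and put $k'=\max\{K,\lceil k/2\rceil\}$. Use the first bound in (11) for $j\le k+2$ and the second for $j\ge k+3$, where $t_{k+1}\le t_j/2$. This yields

$$\operatorname{av}_k\Big\|\sum_{j\ge k'}Lu_j-\kappa_k/\sigma_k\Big\|=O(R_kk^{-8}). \tag{14}$$

Finally, $(BX,X)\ge\gamma_j|X^j|^2$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\operatorname{av}_k|X^j|\le C(\gamma_j\Delta_k)^{-1/2}\le Ck\,r^{(k-j)/2}\qquad(j\le k). \tag{15}$$

*Step 4. A formula for $g$ on $I_k$.* Put $w=LY_{\ge k'}$ and $z=w+TY_{<k'}\in Z_{k'}$, so that $Jx=z+UY_{\ge k'}$. Apply Lemma 1 with $Y_{\ge k'}$ and with $0$. For $x^\flat=J^{-1}z$ and $D=|X_{<k'}|+e^{-k/4}$ it gives

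$$\langle v,x^\flat\rangle=g+O(e^{-k/4}),\qquad|T^*x^\flat|\le C(D+k^{-155}\|z\|).$$

The vector $z-\hat w$ lies in $\operatorname{ran}T$ and has norm at most $2\|z\|$. So (1) implies

$$\|x^\flat-J^{-1}\hat w\|^2\le C\|z\|\,(D+k^{-155}\|z\|).$$

Here $\|z\|$ is bounded and does not exceed $\|w\|+\|x^\flat-J^{-1}\hat w\|$. Therefore

$$|g-\psi(w)|\le C\big(D^{1/2}+k^{-77}\|w\|\big). \tag{16}$$

By (15), $\operatorname{av}_kD^{1/2}$ is exponentially small in $k$. By (14) and the bound $\sum_{j\ge k'}\eta_j|y_j|=O(R_k)$, we have $\operatorname{av}_k\|w\|=O(R_k)$. Hence $\operatorname{av}_k|g|=O(R_k)$, and (10) and (13) give

$$\int_{I_k}|z_j'|\,dt\le Cr^{j-k}k^6\qquad(j\ge k'). \tag{17}$$

Let $\ell=O(\log k)$ be the least integer with $r^\ell\le k^{-12}$. Put

$$N_k=\{j\ge K:|j-k|\le\ell\},\qquad s(t)=\sum_{j\in N_k}\eta_j\operatorname{Re}\big(e^{i\nu_jt}z_j(t)\big).$$

The main coordinates outside $N_k$ contribute $O(\eta_kk^{-5})=O(R_kk^{-8})$ to $w$ in the mean. For $k'\le j<k-\ell$ this follows from (12) and (15). For $j>k+\ell$, sum (17) over $I_K,\dots,I_k$ to get $|y_j|\le Cr^{j-k}k^6$ on $I_k$. Together with (14) and (16), this proves

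$$\operatorname{av}_k\big|g-\psi(\kappa_k/\sigma_k+sv)\big|=O(R_kk^{-8}). \tag{18}$$

*Step 5. Averaging.* We have $|s|\le C\eta_k\ell$. For a fixed number $s$ of this size, apply (9), homogeneity of $\psi$, and the choice of quantiles and signs. They show that the mean of $\psi(\kappa_k/\sigma_k+sv)$ over a cell is $G(t,s)+O(R_kk^{-8})$ for every $t$ in the cell, where

$$G(t,s)=m_1s-\sin(\delta_kt)\Big(\frac{m_0R_k}{\sigma_k}+\frac{\sigma_km_2}{R_k}s^2\Big).$$

For $t$ in a cell, let $t^\circ$ be the point of its first interval with $t-t^\circ\in P_k\mathbb Z$. The numbers $r^{-n}+(-r)^n$ are integers. Hence, for $j\in N_k$,

$$|e^{ir^jP_k}-1|\le C/(r^jP_k)=O(k^{-331}).$$

Also, $|\nu_j-r^j|\,k^{16}P_k=O(k^{-10})$. Thus $e^{i\nu_jt}=e^{i\nu_jt^\circ}+O(k^{-10})$.

By (17), each $z_j$ with $j\in N_k$ has variation $O(k^{18})$ on $I_k$, and a cell has length at most $\Delta_kk^{-44}$. So the mean of $|s(t)-s(t^\circ)|$ over all cells is $O(R_kk^{-8})$.

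We may therefore replace $s(t)$ and $e^{-i\nu_jt}$ by their values at $t^\circ$, sum over the intervals of each cell, and undo the replacement. An incomplete cell contributes $O(R_k\Delta_kk^{-44})$. With (18) we obtain, for $j\in N_k$ and $t\in I_k$,

$$\int_{t_k}^te^{-i\nu_ju}\big(g(u)-G(u,s(u))\big)\,du=O(R_k\Delta_kk^{-8}).$$

By (10), replacing $g$ by $G(t,s(t))$ in the integrated equation (13) costs $O(r^{j-k}k^{-2})$.

*Step 6. Resonances.* Let $k\le j\le k+\ell$. Expand $\omega_j\eta_je^{-i\nu_jt}G(t,s(t))$ into $O(\ell^2)$ terms $cQ(t)e^{i\Omega t}$. Each $Q$ is a monomial of degree at most two in the $z_i$ and $\bar z_i$, $i\in N_k$. Integration by parts bounds the integral of such a term by $C|c|k^{18}/|\Omega|$.

We have $\Omega=r^k(\beta+O(k^{-369}))$, where $\beta$ is a signed sum of at most three powers $r^i$ with $|i|\le\ell$.

Suppose $\beta\ne0$. It is an algebraic integer of $\mathbb Q(\sqrt5)$ whose conjugate has modulus at most $3r^{-\ell}$, so $|\beta|\ge r^\ell/3$. Since $|c|\le Cr^{j-k}k^6/\Delta_k$, the term contributes $O(r^{j-k}k^{-367})$.

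Suppose $\beta=0$. The only such linear term cancels the term containing $m_1$ in (13). For a quadratic term, the three indices must be $i,i+1,i+2$, because $2r^2<1$. There are boundedly many such terms, and for them $\Omega=\pm\delta_i\pm\delta_k$ and $|c|\le Cr^{j-k}/\Delta_k$. By (10), each contributes $O(r^{j-k}k^{-3})$ unless $i=k$ and $\Omega=0$.

Collect the terms with $\Omega=0$, and use $\omega_{k+i}/\omega_k=r^i+O(k^{-381})$ for $i=1,2$. For $\zeta=(z_k,z_{k+1},z_{k+2})$ and $t\in I_k$ we find

$$\zeta(t)=\zeta(t_k)+\frac{\alpha_k}{\Delta_k}\int_{t_k}^tV(\zeta)\,du+O(k^{-2}), \tag{19}$$

where

$$\alpha_k=\frac{\sigma_km_2\omega_k\eta_k\eta_{k+1}\eta_{k+2}\Delta_k}{4R_k}=\sigma_k\alpha_*+o(1).$$

For $j\ge k+3$, the increment of $z_j$ over $I_k$ is $O(r^{(j-k)/3}k^{-2})$. This follows from the preceding argument if $j\le k+\ell$, and from (17) otherwise. Summing over the intervals before $I_k$ gives $z_{k+2}(t_k)=O(k^{-2})$.

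Gronwall's inequality and (19) now show that Lemma 4 applies to

$$a_k=z_k(t_k),\qquad b_k=z_{k+1}(t_k),\qquad c_k=z_k(t_{k+1}). \tag{20}$$

For the resulting $\sigma$ we have $|Y(t_k)|\ge1-o(1)$ for all $k$. By Lemma 3, $\lim\|x_n\|\ge1-o(1)$, whereas $\|x_1\|=1+o(1)$. In view of (5) and Remark 1, this proves (8) for large $K$. ■

**Remark 2.** Part (b) applies to the $\ell_2$-sum of $\ell_2$ and the plane with the $\ell_p$-norm, for any $1<p<2$. In this space $J$ acts separately on the two summands, so it is sequentially weakly continuous.

## 6. Weak convergence in $L_p$

Without the assumption on $J$, linearity does not even ensure weak convergence.

**Theorem 2.** Let $E=L_p[0,1]$, $1<p<2$. For all admissible $\tau,\lambda_0,\lambda_1$ and every $\varepsilon\in(0,1)$, there are a compact linear operator $A$ with $\langle Ax,x\rangle\equiv0$ and points $x_0=x_1$ such that the sequence of Algorithm 1 satisfies (8) and does not converge weakly.

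**Proof.** We again use Section 3 and Lemma 4, with new $H$, $T$ and $B$. Let $q=p/(p-1)>2$.

*Step 1. The embedding.* Put $m_k=2k^2+1$ and $H_k=\mathbb C\oplus\mathbb C^{m_k+1}$, with elements $(y_k,u_k)$. Let $v_k\in\mathbb C^{m_k+1}$ be the unit vector with coordinates $\big(2^{-m_k}\binom{m_k}{l}\big)^{1/2}$, $0\le l\le m_k$. Define

$$\kappa_k=(u_k,v_k),\qquad w_k(Y)=(y_k,y_{k+1},y_{k+2},\kappa_k)\in\mathbb R^7,\qquad P(a,b,c,\kappa)=\kappa\operatorname{Im}(a\bar b\bar c).$$

The polynomial $P$ is harmonic and homogeneous of degree four.

On $[0,1]$, take a random family $G$ with the same coordinates as an element of $H$. Call $y_j$ *special* if $j\in\{K^2,K^3,\dots\}$. All non-special real coordinates of $G$ are standard normal. The special coordinate with index $j$ is $\Gamma\xi_j$, where $\Gamma$ is a standard Gaussian vector in $\mathbb C$ and $\xi_j$ is a uniformly distributed cube root of unity. The non-special coordinates, $\Gamma$ and the $\xi_j$ are independent.

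With $G_0$ a standard normal variable, set

$$D=1+\sum_{k\ge K}k^{-6}P(w_k(G))e^{-|w_k(G)|^2/2},\qquad TY=\frac{D^{1/q}\,(Y,G)}{\|G_0\|_q}.$$

Here $D=1+o(1)$ uniformly. We have $|Y|=\|(Y,G)\|_2\le\|(Y,G)\|_q\le C|Y|$, by Khintchine's inequality applied conditionally on $\Gamma$. So $T$ is an isomorphic embedding.

If at most one special coordinate of $Y$ is nonzero, then $\|TY\|=N(Y)$, where

$$N(Y)^q=|Y|^q+2^{-15/2}q(q-2)\sum_kk^{-6}P(w_k)\big(|Y|^2-\tfrac12|w_k|^2\big)^{(q-4)/2}. \tag{21}$$

To see this, consider the $k$th term of $D$. If it contains a special coordinate at which $Y$ vanishes, it averages to zero over $\xi_j$, and $P(w_k)=0$ as well. Otherwise all variables involved are jointly Gaussian. Absorb the exponential factor by rescaling seven coordinates by $2^{-1/2}$, and apply Lemma 2 with $\mathbb E|G_0|^q\mathrm{He}_4(G_0)=q(q-2)\mathbb E|G_0|^q$.

Differentiating (21) at $Y\ne0$ gives

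$$\nabla\tfrac12N^2(Y)=d(Y)\Big(Y+\sum_kk^{-6}Q_k(Y)\Big),\qquad Q_k=\theta_k\big(\nabla P(w_k)+\chi_kP(w_k)w_k\big). \tag{22}$$

The scalar functions here have the following properties:

- $d$ is continuous and $d=1+o(1)$;
- $\theta_k>0$ and $\theta_k+|\chi_k|\le C|Y|^{-2}$;
- if $|Y|$ and $|w_k|$ are both $1+o(1)$, then $\theta_k=\theta_*+o(1)$, with $\theta_*>0$ depending only on $q$.

In particular, $|Q_k|\le C|Y|$, and the three main components of $Q_k$ are $O(|\kappa_k|)$.

*Step 2. The operator and the initial point.* Put $\Delta_k=k^8r^{-k}$, $t_k=0.8\Delta_k$ and $I_k=[t_k,t_{k+1}]$. Then $t_{k+1}\ge1.2\Delta_k$ and $t_{k+3}\le3.5\Delta_k$.

Let $B$ multiply $y_k$ by $-ir^k$ and $u_{k,l}$ by $-i(2l-m_k)/(2\Delta_k)$. These numbers are nonzero because $m_k$ is odd. The operator $A$ is skew-symmetric and $\|A\|=o(1)$.

Take the main coordinates of $Y_1$ as in Section 5, and put

$$u_k=\frac{\sigma_kc_1}{k}e^{\Delta_kB}v_k,\qquad c_1=\frac{\alpha_*}{2\sqrt\pi\,\theta_*}.$$

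The free motion of $u_k$ produces the pulse

$$\bar\kappa_k(t)=(e^{-tB}u_k(0),v_k)=\frac{\sigma_kc_1}{k}\cos^{m_k}\frac{t-\Delta_k}{2\Delta_k}.$$

On $[0,t_{k+3}]$ this function is nonnegative, and it is $O(e^{-k})$ where $|t-\Delta_k|\ge0.1\Delta_k$. Moreover,

$$r^kk^{-6}\theta_*\int_{I_k}\bar\kappa_k\,dt=\sigma_k\alpha_*+o(1). \tag{23}$$

By Lemma 3, $X_n$ and $Y_n$ are bounded and $\|TY_n\|\le1+o(1)$.

*Step 3. Only one special coordinate matters at a time.* Write $n=r^{-m}$. Let $Y_n^\circ$ be $Y_n$ with the special coordinates of index outside $[m/(4q),2m]$ set to zero. For $K>8q$, at most one special coordinate survives. Averaging over the deleted $\xi_j$ and using Jensen's inequality gives

$$|Y_n^\circ|\le(1+o(1))\|TY_n\|\le1+o(1). \tag{24}$$

We claim that, with $\beta=1/(2q(q-1))$,

$$\sum_{n\le n_0}|Y_n-Y_n^\circ|\le Cn_0^{1-\beta}\quad\text{for all }n_0. \tag{25}$$

The special coordinates with $j>2m$ start at zero and satisfy $|y_j|\le Cnr^j$. Together they contribute $O(1/n)$ at step $n$.

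Call the blocks with index less than $m/(4q)$ *old*, and let $Y'=Y_n-Y_{\rm old}$. The old part of $T^*J^{-1}TY'$ vanishes. Indeed, condition on $\Gamma$ and on the other blocks of $G$. Each summand of $D$ is then either constant or has two independent centered old factors, coming from $y_k$ and $\kappa_k$. So the product of $D$ with any one old coordinate has conditional mean zero.

Now (2) gives $c|Y_{\rm old}|^q\le(X_{\rm old},Y_{\rm old})$. On the old blocks $B$ is bounded below by $cn^{-1/(2q)}$, so

$$|Y_{\rm old}|^{q(q-1)}\le C|X_{\rm old}|^q\le Cn^{1/2}|BX_n|^q.$$

Lemma 3, (2) and (4) imply $\sum_n|BX_n|^q\le C$. Hölder's inequality now proves (25).

*Step 4. The dynamics.* We have $Y_n^\circ\ne0$, since for fixed $n$ and large $j$ the part $u_j$ has moved by much less than its initial norm. Choose $d_n=d(Y_n^\circ)$. Then $W(t)$ is continuous in $\sigma$.

Apply (21) and (22) at $Y^\circ$, and use the Lipschitz continuity of $J^{-1}$ and (25). On the block $H_k$ we get

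$$X/d=Y+\sum_ii^{-6}Q_i(Y^\circ)+\text{error},\qquad\int_0^{t_{k+3}}|\text{error}|\,dt\le C\Delta_k^{1-\beta}. \tag{26}$$

If $y_k$ is special, (22) does not describe its component while it is deleted. Within $[0,t_{k+3}]$ this happens only for $n<r^{-k/2}$, and the error bound absorbs these steps.

On the $u_k$-coordinates, $e^{-tB}$ is an isometry and $\|B\|=O(k^2/\Delta_k)$. By (6), (26) and Duhamel's formula,

$$\kappa_k=\bar\kappa_k+O(k^{-4})\quad\text{on }[0,t_{k+3}].$$

Write the $y_j$-coordinate of $W$ as $e^{ir^jt}z_j$. Only $Q_{j-2},Q_{j-1},Q_j$ act on it. Up to time $t_{j+1}$, the action of each such $Q_k$ outside $I_k$ changes $z_j$ by $O(r^jj^{-10}\Delta_j)=O(j^{-2})$. Hence $z_{k+2}(t_k)=O(k^{-2})$, and the numbers (20) satisfy the first assumption of Lemma 4.

Suppose $|e_k-e_*|_1\le K^{-1/2}$, and let $\zeta=(z_k,z_{k+1},z_{k+2})$. None of these three coordinates is deleted on $I_k$. Since $r^k=r^{k+1}+r^{k+2}$, as long as $|\zeta|\ge\frac12$ we have

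$$\zeta'=r^kk^{-6}\bar\kappa_k\Big(\theta_kV(\zeta)+O\big(|\operatorname{Im}(z_k\bar z_{k+1}\bar z_{k+2})|\big)\Big)+\text{error},\qquad\int|\text{error}|\,dt=O(k^{-2}).$$

Put $\alpha(t)=r^kk^{-6}\int_{t_k}^t\theta_k\bar\kappa_k\,du$. By (7), the imaginary part above vanishes along $F_{\alpha(t)}(a_k,b_k,0)$. Gronwall's inequality therefore gives

$$\zeta(t)=F_{\alpha(t)}(a_k,b_k,0)+O(k^{-2}). \tag{27}$$

In particular $|\zeta|=1+o(1)$, so (27) persists on all of $I_k$. With (24), this gives $\theta_k=\theta_*+o(1)$. By (23), $\alpha(t_{k+1})=\sigma_k\alpha_*+o(1)$.

Lemma 4 thus applies. Fix the resulting $\sigma$. Then (8) follows from (5), (24) and Lemma 3.

*Step 5. Oscillation.* Let $\Psi=\operatorname{Re}\Gamma^3\in L_q$. For every special $j$ we have $\Psi=\operatorname{Re}(\Gamma\xi_j)^3$, a harmonic cubic in that coordinate of $G$.

Fix a special $j$ and let $t\in[0.8\Delta_j,0.9\Delta_j]$. There $\alpha(t)=o(1)$, so $y_j=e^{ir^jt}a_j+o(1)$, with $|a_j|\ge\frac12$. Also $|Y^\circ|=1+o(1)$.

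Recall that $J^{-1}f=\|f\|_q^{2-q}|f|^{q-2}f$. Lemma 2 and the identity $\mathbb E|G_0|^{q-2}G_0\mathrm{He}_3(G_0)=(q-2)\mathbb E|G_0|^q$ give

$$\langle\Psi,x(t)\rangle=(q-2)\|G_0\|_q\operatorname{Re}\big(a_j^3e^{3ir^jt}\big)+o(1)+O(|Y-Y^\circ|).$$

The exponential makes of order $j^8$ turns on this interval. By (25), the last term is $o(1)$ outside a fraction $o(1)$ of the interval. There are infinitely many special $j$. Hence, for some $c>0$, each of the inequalities $\langle\Psi,x_n\rangle\ge c$ and $\langle\Psi,x_n\rangle\le-c$ holds infinitely often. ■

**Remark 3.** Theorem 4.2 of the preprint [8] states weak convergence of a Bregman version of the algorithm without a weak continuity assumption. By Theorem 2, that conclusion fails for the kernel $\frac12\|\cdot\|^2$ on $L_p[0,1]$, $1<p<2$. This kernel is strongly convex, Legendre, and uniformly Fréchet differentiable on bounded sets.

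## 7. Conclusions

Among the infinite-dimensional spaces covered by the convergence theorem of [6], Hilbert spaces are the only ones in which the forward-reflected-backward algorithm converges in norm for all unconstrained bounded linear monotone problems. In $L_p[0,1]$, $1<p<2$, a compact skew-symmetric operator can destroy weak convergence. The assumption on $J$ in [6] therefore cannot be dropped, even for linear problems. Both examples keep a constant step, so they also apply to the non-adaptive algorithm.

The initial points come from a fixed point theorem, and the time scales involved are very long. We have not determined whether the operator in Theorem 1(b) can always be skew-symmetric. Nor have we determined whether Theorem 1(b) holds without weak continuity of $J$, for instance in $\ell_p$.
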